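# The price of bandwidth selection for prediction under weak overlap at a boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

In statistical matching and prediction, a regression function is fitted in a source population and used in a target population. We ask how closely a data-driven bandwidth can imitate the one that is best for the target, uniformly over regression functions with a known bound. We consider the Nadaraya–Watson estimator with one covariate, Gaussian kernel and errors, and a polynomial range of bandwidths. The covariate densities are of beta type, and their ratio, target to source, is of order $x^{-\Delta}$ at one endpoint and bounded at the other. For $\Delta<1$ we construct a selector whose risk is at most $1+o(1)$ times that of the best bandwidth. For $\Delta=1$ it loses at most a constant factor. For $\Delta>1$ it loses at most a factor of order $(\log n)^{\rho}$, where $n$ is the source sample size and $\rho<4/5$ is explicit. No method improves on this order in the worst case, even if both densities are known. The upper bounds rest on a converse inequality for the Nadaraya–Watson bias which requires no smoothness of the regression function.

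**Keywords** Bandwidth selection · Statistical matching · Covariate shift · Weak overlap · Oracle inequality

**Mathematics Subject Classification** 62G08 · 62G20 · 62C20

## 1 Introduction

In ordinary kernel smoothing, not knowing the best bandwidth costs nothing to first order, because cross-validation is asymptotically optimal (Stone 1984; Härdle and Marron 1985). Much less is known for data matching, imputation and counterfactual prediction. There the regression function is estimated from $n$ source observations with covariate density $f^0$, but the error is averaged over a target density $f^1$. Barbeito et al. (2022) proposed a smoothed bootstrap selector for this problem. For errors with constant variance $\sigma^2$, their asymptotic theory is built on the constant

$$A=\sigma^2\int \frac{f^1(x)}{f^0(x)}\,dx .$$

Their three simulation scenarios use beta densities, and $A$ is infinite in each of them. This raises a question: is a finite $A$ a technical convenience, or does it mark a limit on what any selector can achieve?

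We answer it for beta-type densities on $(0,1)$ whose ratio $f^1/f^0$ is of order $x^{-\Delta}$ near zero and bounded near one. Then $A<\infty$ if and only if $\Delta<1$. Kernel and errors are Gaussian, and the bandwidths form a grid in $[n^{-1+\delta},n^{-\delta}]$ for a small $\delta>0$. The regression function is only assumed to be measurable, with a known bound on it and on $\sigma$. Let $\Pi_n$ be the smallest worst-case ratio that a selector can achieve between its target risk and that of the best bandwidth. We prove that

$$\Pi_n\le 1+o(1)\ \text{ if }\Delta<1,\qquad \Pi_n=\mathcal O(1)\ \text{ if }\Delta=1,\qquad \Pi_n\asymp(\log n)^{\rho}\ \text{ if }\Delta>1 .$$

Here $\rho=4/(4+\Delta)$ unless $f^1$ vanishes faster than $x^3$, in which case $\rho$ is larger and also explicit. One selector attains all three bounds without knowing the densities.

Several selectors have been proposed for matching, see Frölich (2005), Galdo et al. (2008) and Häggström and de Luna (2014). In machine learning the standard tool is importance-weighted cross-validation (Sugiyama et al. 2007), and guarantees for importance weighting typically involve moments of the weights (Cortes et al. 2010). Our threshold is not a moment condition of this kind. Closest in aim is Wang (2023), who tunes kernel ridge regression for a target population by imputing responses. He attains minimax rates up to polylogarithmic factors for regression functions in a reproducing kernel Hilbert space.

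There is also a well-developed theory of convergence rates under covariate shift, see Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026). Zhou and Yang (2025) treat beta-type designs, including unknown smoothness. The benchmark in these papers is the worst-case rate over a smoothness class. Ours is the best bandwidth for the regression function at hand. For this benchmark, to our knowledge, neither the threshold $\Delta=1$ nor the order of the loss beyond it was known.

Our lower bound uses the two-point method of Lepski (1990) and Brown and Low (1996), which Gaïffas (2005) applied to pointwise estimation under a vanishing design density. A related transition between global and pointwise adaptation appears in Cai and Low (2005). The main difficulty lies in the upper bound, since the best bandwidth might profit from cancellations in the bias that the data cannot reveal. We control these by showing that a small bias forces the smoothed regression function to be flat near the boundary. This is a strong converse inequality in the spirit of Ditzian and Ivanov (1993).

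Section 2 presents the problem, the selector and the asymptotic results. Section 3 applies them to beta designs, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 The bandwidth selection method

### 2.1 The criterion functions

We observe a simple random sample $\{(X_i^0,Y_i^0)\}_{i=1}^{n}$ from the source population and an independent one, $\{X_j^1\}_{j=1}^{n_1}$, from the target population. Write $L=\log n$ and $k_h(t)=\exp\{-t^2/(2h^2)\}$. The Nadaraya–Watson estimator is

$$\hat m_h(x)=\frac{\sum_{i=1}^n k_h(x-X_i^0)\,Y_i^0}{\sum_{i=1}^n k_h(x-X_i^0)} .$$

Let $F_1$ be the target distribution and $\|\varphi\|^2=\int\varphi^2\,dF_1$. Set $\mathrm{ISE}(h)=\|\hat m_h-m\|^2$ and $\mathrm{MISE}(h)=\mathbb E[\mathrm{ISE}(h)]$, where $m$ is the regression function. We assume the following.

**(A1)** On $(0,1)$,
$$f^0(x)=x^{a-1}(1-x)^{a'-1}\varphi^0(x),\qquad f^1(x)=x^{b-1}(1-x)^{b'-1}\varphi^1(x),$$
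where $\varphi^0,\varphi^1$ are Lipschitz and strictly positive on $[0,1]$, $a\ge1$, $0<b\le a$ and $1\le a'\le b'$. We put $\Delta=a-b$.

**(A2)** The error $Y^0-m(X^0)$ is $N(0,\sigma^2)$ and independent of $X^0$. For a known $M$, we have $0<\sigma\le M$, and $m$ belongs to the class $\mathcal M$ of measurable functions with $|m|\le M$.

**(A3)** The grid $\mathcal H_n\subset[n^{-1+\delta},n^{-\delta}]$ contains both endpoints and has at most $n$ elements, and consecutive elements have ratio at most 2. Here $0<\delta<1/2$. If $\Delta>1$, then also $\delta<\min(1/a,\,1-1/a)$.

**(A4)** $n_1/L^{j}\to\infty$ for every $j$.

Up to the reflection $x\mapsto1-x$, (A1) covers every pair of beta distributions with a monotone density ratio and a bounded source density. Condition (A4) allows the target sample to be far smaller than the source sample.

**Definition 1** Let $R_n(m)=\min_{h\in\mathcal H_n}\mathrm{MISE}(h)$. The oracle ratio of an estimator $\check m$ and the price of bandwidth selection are

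$$r_n(\check m,m)=\frac{\mathbb E\|\check m-m\|^2}{R_n(m)},\qquad \Pi_n=\inf_{\hat h}\,\sup_{m\in\mathcal M}r_n(\hat m_{\hat h},m).$$

The infimum is over all selectors with values in $\mathcal H_n$.

Constants $C,c>0$ may change from line to line and depend only on $f^0,f^1,M,\sigma,\delta$. Unless stated otherwise, bounds hold for all large $n$, uniformly in $m\in\mathcal M$ and $h\in\mathcal H_n$.

### 2.2 Description of the selector

Weighted validation is noisy near zero, where the weights are large. We therefore validate fits that have been made constant on a short interval $[0,\ell]$. Two such fits can be compared accurately without using the part of that interval where the weights are largest.

**Step 1** Let $\tau=L^{-3}$ and split $[0,1]$ into $\lceil\tau^{-2}\rceil$ equal bins. On $[\tau,1-\tau]$, let $\hat f^1$ be the histogram of the target sample. Put

$$\hat b=1+\log_2\{\hat f^1(2\tau)/\hat f^1(\tau)\},\qquad \hat f^1(x)=\hat f^1(\tau)(x/\tau)^{\hat b-1}\quad(x<\tau),$$

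and extend $\hat f^1$ near one in the same way. Obtain $\hat f^0$ and $\hat a$ likewise from the first $\lfloor n/2\rfloor$ source covariates. Let $\hat w=\hat f^1/\hat f^0$ on $I=[e^{-L^2},1-e^{-L^2}]$, and $\hat w=0$ elsewhere. If a bin is empty or $\hat b\le0$, return any grid point.

**Step 2** If $\hat a-\hat b<1-1/L$ (Case I), set $\epsilon=L^{-3}$ and consider the pairs $(h,\ell)$ with $h\in\mathcal H_n$ and $\ell=\epsilon h$. Otherwise (Case II), set $\epsilon=1/10$ and consider all pairs with $h\in\mathcal H_n$ and $\ell\in[1/n,1/L]$ a power of $1/2$. In both cases put $\eta=\epsilon^{2/\hat b}$ and $N=\lceil\epsilon n\rceil$.

**Step 3** Let $\bar m_h$ be the Nadaraya–Watson estimator from the first $n-N$ source observations, clipped to $[-2M,2M]$. Each pair defines a candidate $g(x)=g_{h,\ell}(x)=\bar m_h(x\vee\ell)$, with penalty

$$\mathrm{pen}(g)=\frac1{Lnh}\quad\text{(Case I)},\qquad \mathrm{pen}(g)=\kappa M^2\,\frac Ln\,\sup_{x\ge\eta\ell}\hat w(x)\quad\text{(Case II)}.$$

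Here $\kappa$ is a sufficiently large numerical constant.

**Step 4** For $g=g_{h,\ell}$ and $\tilde g=g_{\tilde h,\tilde\ell}$, compute

$$T(g,\tilde g)=\frac1N\sum_{i>n-N}\hat w(X_i^0)\,\mathbb 1_{\{X_i^0\ge\eta(\ell\wedge\tilde\ell)\}}\Big[\{Y_i^0-g(X_i^0)\}^2-\{Y_i^0-\tilde g(X_i^0)\}^2\Big].$$

Let $\hat g$ minimize $\max_{\tilde g}\{T(g,\tilde g)+\mathrm{pen}(g)-\mathrm{pen}(\tilde g)\}$.

**Step 5** In Case I, $\hat h$ is the bandwidth of $\hat g$. In Case II, $\hat h$ minimizes $\int_I(\hat m_h-\hat g)^2\hat f^1$ over $\mathcal H_n$.

The final predictor $\hat m_{\hat h}$ is the ordinary Nadaraya–Watson estimator on the full source sample. The penalized pairwise comparison in Step 4 follows a device used by Baraud et al. (2017). In Case II, $\hat g$ plays the role of the imputation model in Wang (2023).

### 2.3 Asymptotic theory

#### 2.3.1 Bias and variance of the criterion function

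Define $p_h(x)=\int k_h(x-y)f^0(y)\,dy$ and

$$u_h(x)=\frac1{p_h(x)}\int k_h(x-y)m(y)f^0(y)\,dy,\qquad v_h(x)=\min\Big\{1,\frac1{np_h(x)}\Big\}.$$

The bias and variance terms are $B(h)=B_m(h)=\|u_h-m\|^2$ and $V(h)=\int v_h\,dF_1$. The latter is a truncated form of the similarity measure of Pathak et al. (2022), divided by $n$.

**Lemma 1** *Under (A1)–(A3), $\mathrm{MISE}(h)\asymp B(h)+V(h)$. Moreover, $V(h)\ge c/(nh)$ and*

$$V(h)\asymp\begin{cases}(nh)^{-1},&\Delta<1,\\ L\,(nh)^{-1},&\Delta=1,\\ \min\{n^{-1}h^{-\Delta},\ (nh)^{-b/(a-1)}\},&\Delta>1.\end{cases}\tag{1}$$

For smooth functions the interior bias is approximately $h^2\{m''/2+m'(f^0)'/f^0\}$. If $a>1$, its second term is of order $h^2m'(x)/x$ near zero. The next result bounds a term of this form by the total bias, whatever cancellations occur and however rough $m$ is.

**Proposition 1** *Assume (A1) and put $\xi_h=\exp\{-1/(5\sqrt h)\}$. For all sufficiently small $h$ and all $m\in\mathcal M$,*

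$$h^4\int_0^{\sqrt h}u_h'(x)^2\,(x+h)^{b-3}\,dx\le C\{B(h)+\xi_h\}.\tag{2}$$

*Consequently, for $0<\ell\le\sqrt h$,*

$$\Gamma(h,\ell):=\int_0^\ell\{u_h(x)-u_h(\ell)\}^2\,dF_1(x)\le C\Big\{\frac\ell h+\Big(\frac\ell h\Big)^4\Big\}\{B(h)+\xi_h\}.\tag{3}$$

#### 2.3.2 The price of selection

We first state what Steps 1–4 achieve. Let $W(g)=\|g-m\|^2+\mathrm{pen}(g)$.

**Proposition 2** *Assume (A1)–(A4). With probability at least $1-2n^{-10}$, Case I occurs if and only if $\Delta<1$, and*

$$W(\hat g)\le\frac{1+3\epsilon'}{1-\epsilon'}\,\min_gW(g),\qquad \epsilon'=3\epsilon+C/L .$$

For $\Delta>1$, define

$$\rho=\frac4{4+\Delta}\quad\text{if }b\le4,\qquad \rho=\frac{4b}{4a+b-4}\quad\text{if }b>4 .\tag{4}$$

**Theorem 1** *Under (A1)–(A4), the selector of Sect. 2.2 satisfies*

$$\sup_{m\in\mathcal M}r_n(\hat m_{\hat h},m)\le\begin{cases}1+C(\log n)^{-1/2},&\Delta<1,\\ C,&\Delta=1,\\ C(\log n)^{\rho},&\Delta>1.\end{cases}$$

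The first exponent in (4) comes from a simple balance. Relative to the best risk, flattening on $[0,th]$ costs a factor $t^4$ by (3), while validation costs $Lt^{-\Delta}$. The second exponent arises from bandwidths slightly below $n^{-1/a}$, for which kernel windows near zero are often empty. Neither can be improved.

**Theorem 2** *Assume (A1)–(A3) and $\Delta>1$. Every estimator $\check m$, even one that uses $f^0$, $f^1$ and $\sigma$, satisfies*

$$\sup_{m\in\mathcal M}r_n(\check m,m)\ge c(\log n)^{\rho}.$$

*Suppose further that $b\le4$ and $\delta<1/(2s+a)$ for a positive integer $s$. Then the bound remains true, with $c$ depending on $s$, when $m$ is restricted to have its first $s$ derivatives bounded by $M$.*

Theorems 1 and 2 give the three statements on $\Pi_n$ in the introduction. The unfavorable function in Theorem 2 may depend on $n$. When $b<4$, the loss also occurs at fixed functions, and it is typical in the sense of Baire category.

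**Theorem 3** *Assume (A1)–(A3), $\Delta>1$ and $b<4$. There is $c>0$ such that, for every sequence of estimators $\check m_n$,*

$$\limsup_{n\to\infty}\,(\log n)^{-\rho}\,r_n(\check m_n,m)\ge c$$

*for all $m$ in a dense $G_\delta$ subset of $\mathcal M\cap C[0,1]$, equipped with the supremum norm.*

## 3 The price in beta scenarios

Table 1 evaluates the results for the covariate distributions in the three scenarios of Barbeito et al. (2022), after reflection where needed, and for two further designs.

**Table 1** Price of bandwidth selection under (A2)–(A4)

| Design | Source | Target | $\Delta$ | Variance of the weights | $\Pi_n$ |
|---|---|---|---|---|---|
| Scenario 1 | $\beta(2,4)$ | $\beta(4,2)$ | 2 | infinite | $\asymp(\log n)^{2/3}$ |
| Scenario 2 | $\beta(2,5)$ | $\beta(5,2)$ | 3 | infinite | $\asymp(\log n)^{4/7}$ |
| Scenario 3 | $\beta(5,2)$ | $\beta(2,5)$ | 3 | infinite | $\asymp(\log n)^{4/7}$ |
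| Design 4 | $\beta(1,1)$ | $\beta(1/4,1)$ | 3/4 | infinite | $\le1+o(1)$ |
| Design 5 | $\beta(5,1)$ | $\beta(3,1)$ | 2 | finite | $\asymp(\log n)^{2/3}$ |

Three points deserve mention.

1. In Scenarios 1–3 we have $b=2$, so Theorem 3 applies. Every selector then has an unbounded oracle ratio at a typical continuous regression function. This is compatible with good performance at the particular smooth functions used in those simulations.
2. The weight $f^1(X^0)/f^0(X^0)$ has a finite $j$th moment if and only if $a>j\Delta$. Design 4 shows that a finite variance is not necessary for a leading constant of one. Taking $\Delta=2$ and $a$ large shows that no fixed number of moments is sufficient.
3. For fixed $b$, the exponent $\rho$ approaches $4/5$ just above the threshold and decreases as the overlap gets worse. The price is relative, and the best bandwidth itself deteriorates as $\Delta$ grows.

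## 4 Conclusions and discussion

For the designs considered here, the constant $A$ has a meaning beyond asymptotic expansions. If it is finite, the best bandwidth for the target can be matched to first order without smoothness of the regression function. If its defining integral diverges polynomially, every method loses a fractional power of $\log n$ in the worst case, and we have determined that power.

Some questions remain open. At $\Delta=1$ we have shown that the price is bounded, but we have not determined its value. Our lower bounds concern expected error, and ratios of realized errors may behave differently. The selector was designed to establish what is attainable; we have not tuned its constants or studied it in finite samples.

A natural extension is to allow weak overlap at both endpoints, or several covariates. Another is local linear estimation, which would need a counterpart of Proposition 1.

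## Appendix

### A Proof of Lemma 1

For $x\in[0,1]$ and $h\le1/2$,

$$p_h(x)\asymp h\,(x+h)^{a-1}(1-x+h)^{a'-1}.\tag{5}$$

The upper bound follows from $f^0(y)\le C(x+h)^{a-1}(1-x+h)^{a'-1}(1+|x-y|/h)^{a+a'-2}$. For the lower bound, integrate over $[x+h/4,x+h/2]$ if $x\le1/2$, and symmetrically otherwise. In particular, for each fixed $s>0$ and small $h$,

$$p_h\ge chf^0,\qquad \int k_h(x-y)^sf^0(y)\,dy\asymp p_h(x),\qquad v_h(\ell)\le Cv_h(x)\quad(x\le\ell\le1/2).\tag{6}$$

Fix $x$ and put $k_i=k_h(x-X_i^0)$, $D=\sum k_i$ and $\mu=\mu(x)=\mathbb ED=np_h(x)$. Then $\hat m_h(x)-u_h(x)=U/D$, where $U=\sum k_i\{Y_i^0-u_h(x)\}$ has centered summands and $\mathbb EU^2\le C\mu$. Chernoff's inequality gives $\mathbb P(D<\mu/2)\le e^{-\mu/8}$. Given the covariates, $U/D$ has second moment at most $4M^2+\sigma^2$. Hence

$$\mathbb E\{\hat m_h(x)-u_h(x)\}^2\le Cv_h(x).\tag{7}$$

It follows that $\mathrm{MISE}\le C(B+V)$ and $B\le C(\mathrm{MISE}+V)$. The first claim thus reduces to $\mathrm{MISE}\ge cV$.

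The conditional variance of $\hat m_h(x)$ is $\sigma^2\sum k_i^2/D^2$. If $\mu\ge1$, then $\mathbb ED^3\le5\mu^3$. Since $\sum k_i^2\le D$, the Cauchy–Schwarz inequality and (6) give

$$\mathbb E\Big[\sum k_i^2/D^2\Big]\ge\Big(\mathbb E\sum k_i^2\Big)^2\Big/\,\mathbb ED^3\ge c/\mu .$$

So $\mathrm{MISE}\ge c\int_{\{\mu\ge1\}}v_h\,dF_1$. If $\{x\le1/2:\mu(x)<1\}$ is nonempty, let $z$ be its supremum. As $nh\ge n^\delta$, we have $0<z<1/4$ and $\mu(z)=1$. By (5), $1\le\mu\le C$ on $[z,2z]$, so $F_1(z)\le C\int_z^{2z}v_h\,dF_1$. The same argument applies near one, and $\mathrm{MISE}\ge cV$ follows.

Finally, (5) and $a'\le b'$ yield

$$V(h)\asymp\frac1{nh}+\int_0^{1/2}\min\Big\{1,\frac{(x+h)^{1-a}}{nh}\Big\}x^{b-1}\,dx .$$

For $\Delta<1$, the integral is at most $(nh)^{-1}\int_0^1x^{-\Delta}dx$. For $\Delta\ge1$, put $z_h=h\vee(nh)^{-1/(a-1)}$, which lies in $[n^{-1},n^{-c}]$. The minimum is then of order $(nh)^{-1}(x\vee z_h)^{1-a}$. The integral is therefore of order $(nh)^{-1}\{z_h^{1-\Delta}+\int_{z_h}^{1/2}x^{-\Delta}dx\}$, which gives (1). ∎

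### B Proof of Proposition 1

The proof is a weighted energy estimate. Write $u=u_h$, $r=m-u$, $B=B(h)$ and $[\varphi]=\varphi(y)-\varphi(x)$. Put

$$J(x,y)=k_h(x-y)f^0(x)f^0(y),\qquad \pi(x)=\int J(x,y)\,dy=f^0(x)p_h(x).$$

Since $r(x)\pi(x)=-\int J\,[m]\,dy$ and $J$ is symmetric, every bounded $\phi$ satisfies

$$\int r\phi\,\pi=\iint_{x<y}J\,[m]\,[\phi].\tag{8}$$

Let $\gamma=2a+1-b\ge2$. For a constant $\theta\in(0,1]$ to be chosen, set

$$\lambda=2\gamma h/\theta,\qquad \omega(x)=(x+\lambda)^{-\gamma}e^{-x/\sqrt h}.$$

If $h\le\theta^2/4$, then $0\le-(\log\omega)'\le\theta/h$. Define

$$\mathcal E=\iint_{x<y}\omega(x)\,J\,[m]^2,\qquad \mathcal D=h\int_0^{1/2}\omega\,p_h^2\,(u')^2 .$$

*Part 1: $\mathcal D\le C_0\mathcal E$, with $C_0$ independent of $\theta$.* We have

$$u'(x)=p_h(x)^{-1}\int k_h'(x-y)\{m(y)-u(x)\}f^0(y)\,dy,\qquad |k_h'|\le Ch^{-1}k_h^{7/8}.$$

For any real $t$, use $|m(y)-u(x)|\le|m(y)-t|+|u(x)-t|$, and bound the last term by the kernel average of $|m-t|$. With (6), this gives $h\,p_h(x)|u'(x)|\le C\int k_h(x-y)^{7/8}|m(y)-t|f^0(y)\,dy$. In particular, $|u'|\le C/h$. By Cauchy–Schwarz and (6) with $s=1/4$,

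$$h^2p_h(x)\,u'(x)^2\le C\int k_h(x-y)^{3/2}\{m(y)-t\}^2f^0(y)\,dy .$$

Let $x\le1/2$ and $z\in[x,x+h]$, so that $k_h(x-y)^{3/2}\le Ck_h(z-y)$. Take $t=m(z)$, multiply by $f^0(z)$ and integrate over $z$. As $\int_x^{x+h}f^0\ge cp_h(x)$,

$$h^2p_h(x)^2u'(x)^2\le C\int_x^{x+h}\!\!\int J(z,y)\{m(y)-m(z)\}^2\,dy\,dz .$$

Multiply by $\omega(x)/h\le e\,\omega(z)/h$ and integrate over $x$. Because $\omega$ is decreasing, the resulting right side is at most $C_0\mathcal E$.

*Part 2: an inequality for $\mathcal E$.* Let $\phi(x)=-\int_x^{1/2}\omega u'$ for $x\le1/2$, and $\phi=0$ elsewhere. For $x<y\le1/2$,

$$\omega(x)[m]=[\phi]+\omega(x)[r]+\int_x^y\{\omega(x)-\omega(s)\}u'(s)\,ds .\tag{9}$$

Pairs with $y>1/2$ contribute at most $C\xi_h$, in absolute value, to $\mathcal E$ and to (8). Indeed, $|\phi(x)|\le C\omega(x)/h$ and $J$ is bounded. If $x\ge1/4$, then $\omega(x)\le Ce^{-1/(4\sqrt h)}$. If $x<1/4$, then $J\le Ce^{-1/(32h^2)}$ and $\omega\le h^{-\gamma}$.

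Multiplying (9) by $J[m]$ and integrating, we obtain from (8) and Cauchy–Schwarz

$$\mathcal E\le\Big|\int r\phi\,\pi\Big|+\mathcal E^{1/2}\big(E_1^{1/2}+E_2^{1/2}\big)+C\xi_h,\tag{10}$$

where, with both integrals over $x<y\le1/2$,

$$E_1=\iint\omega(x)J[r]^2,\qquad E_2=\iint\frac{J}{\omega(x)}\Big(\int_x^y\{\omega(x)-\omega(s)\}u'(s)\,ds\Big)^2 .$$

Since $0\le\omega(x)-\omega(s)\le\omega(x)\theta(y-x)/h$,

$$E_2\le\frac{\theta^2}{h^2}\int_0^{1/2}u'(s)^2\iint_{x<s<y}\omega(x)(y-x)^3J(x,y)\,dx\,dy\,ds .$$

With $t=(y-x)/h$, we have $\omega(x)\le e^t\omega(s)$ and $f^0(x)f^0(y)\le C\{(s+h)(1+t)\}^{2a-2}$. The inner double integral is thus at most $C\omega(s)h^5(s+h)^{2a-2}\le C\omega(s)h^3p_h(s)^2$. Hence $E_2\le C_1\theta^2\mathcal D$, with $C_1$ independent of $\theta$. Fix $\theta$ so that $C_0C_1\theta^2\le1/4$. Then $E_2\le\mathcal E/4$ and $\lambda\asymp h$.

For $E_1$, use $[r]^2\le2r(x)^2+2r(y)^2$, the bound $\omega(x)\le e^{(y-x)/h}\omega(y)$, and (6). This gives $E_1\le C\int_0^{1/2}r^2\omega\pi$. Since $b\le a$,

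$$\omega\pi\le Ch\,x^{a-1}(x+h)^{b-a-2}\le Ch^{-1}x^{b-1},$$

and so $E_1\le CB/h$.

*Part 3: the first term of (10).* Suppose $G\ge0$, $G'>0$ on $(0,z)$, and $\varphi(z)=0$. Integration by parts gives $\int_0^z\varphi^2G'\le-2\int_0^z\varphi\varphi'G$. Cauchy–Schwarz then yields Hardy's inequality

$$\int_0^z\varphi^2G'\le4\int_0^z(\varphi')^2G^2/G' .\tag{11}$$

Take $G=(x+\lambda)^{2a-3}/\omega=(x+\lambda)^{4a-2-b}e^{x/\sqrt h}$. As $4a-2-b\ge1$, we have $G'\ge G/(x+\lambda)$. Therefore

$$\int_0^{1/2}\phi^2G'\le4\int_0^{1/2}\omega\,(u')^2(x+\lambda)^{2a-2}\le Ch^{-3}\mathcal D .$$

On $(0,1/2]$ we also have $\pi^2/G'\le Ch^2x^{2a-2}(x+\lambda)^{2-\gamma}\le Ch^2x^{b-1}$. Consequently,

$$\Big|\int r\phi\,\pi\Big|^2\le\int_0^{1/2}\frac{r^2\pi^2}{G'}\int_0^{1/2}\phi^2G'\le CB\,\mathcal D/h .$$

*Part 4: conclusion.* Inequality (10) now reads $\mathcal E\le C(B\mathcal E/h)^{1/2}+\mathcal E/2+C\xi_h$. Since $\mathcal E$ is finite, $\mathcal D\le C_0\mathcal E\le C(B/h+\xi_h)$. On $[0,\sqrt h]$ we have $\omega p_h^2\asymp h^2(x+h)^{b-3}$, which proves (2).

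For (3), apply (11) with $G=x^b$ and $\varphi=u-u(\ell)$ to get $\Gamma(h,\ell)\le C\int_0^\ell(u')^2x^{b+1}dx$. Then use $x^{b+1}\le\ell(\ell+h)^3(x+h)^{b-3}$ for $x\le\ell$, together with (2). ∎

### C Proof of Proposition 2

*The density estimates.* Every bin has probability at least $L^{-C}$ in both populations. By (A4) and Chernoff's inequality, all bin frequencies have relative error at most $\tau$, with probability at least $1-n^{-10}$. We work on this event.

On each bin meeting $[\tau,1-\tau]$, the functions $\log f^0$ and $\log f^1$ oscillate by $\mathcal O(\tau)$. Also, $\log\{f^1(x)/f^1(\tau)\}=(b-1)\log(x/\tau)+\mathcal O(\tau)$ for $x\le2\tau$. Similar expansions hold for $f^0$ and near one. Hence

$$|\hat a-a|+|\hat b-b|\le C\tau,\qquad \sup_I|\log(\hat f^j/f^j)|\le C\tau L^2=C/L,\quad j=0,1.\tag{12}$$

Thus Case I occurs if and only if $\Delta<1$. Moreover, $\eta^b=\epsilon^2\{1+o(1)\}$ and $\hat w(x)\le Cx^{-\Delta}$. Here and in Appendix D we may therefore treat the case, and with it $N$, as fixed in advance.

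Condition on the target sample and the first $n-N$ source observations. Fix two candidates with $\ell\le\tilde\ell$, and put

$$\Sigma=\|g-m\|^2+\|\tilde g-m\|^2,\qquad q=(g-m)^2-(\tilde g-m)^2=(g-\tilde g)(g+\tilde g-2m).$$

*The mean of $T$.* The conditional mean of $T(g,\tilde g)$ is $\int_{\eta\ell}^1q\,\hat wf^0$, which we compare with $\int q\,dF_1$. Replacing $\hat wf^0$ by $f^1$ costs at most $C\Sigma/L$ on $I$, and at most $Ce^{-cL^2}$ outside $I$. The function $g-\tilde g$ is constant on $[0,\ell]$, and $F_1(\eta\ell)/F_1(\ell)\le\eta^b(1+C\ell)\le2\epsilon^2$. Hence

$$\int_0^{\eta\ell}|q|\,dF_1\le\sqrt2\,\epsilon\,\|g-\tilde g\|\,\|g+\tilde g-2m\|\le\sqrt2\,\epsilon\,\Sigma .$$

*The fluctuation of $T$.* Let $\bar w=\sup_{x\ge\eta\ell}\hat w(x)$. Each summand is the product of $\hat w\,\mathbb 1_{[\eta\ell,1]}(g-\tilde g)$ and $g+\tilde g-2Y_i^0$, evaluated at $X_i^0$. The first factor is bounded by $4M\bar w$ and has second moment at most $4\bar w\Sigma$. Given $X_i^0$, the second has $j$th absolute moment at most $j!(C_2M)^j$. Bernstein's inequality shows that, with probability at least $1-n^{-20}$, $T$ deviates from its mean by at most

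$$C_3\big\{M(\bar w\Sigma L/N)^{1/2}+M^2\bar wL/N\big\}\le\epsilon\Sigma+C_4M^2\bar wL/(\epsilon^2n).$$

The constants $C_2,C_3,C_4$ are numerical. The last term is at most $\epsilon\,\mathrm{pen}(g)$. In Case II this holds if $\kappa\ge10^3C_4$. In Case I it holds because $\bar w\le L^Ch^{-\Delta}$ and $h^{1-\Delta}\le n^{-\delta(1-\Delta)}$.

*The selection.* There are at most $n^3$ pairs, $T$ is antisymmetric, and all penalties exceed $c/n$. So, with the stated probability, all pairs satisfy

$$\big|T(g,\tilde g)+\mathrm{pen}(g)-\mathrm{pen}(\tilde g)-\{W(g)-W(\tilde g)\}\big|\le\epsilon'\{W(g)+W(\tilde g)\}.$$

Let $g^\circ$ minimize $W$. The criterion of Step 4 is at most $2\epsilon'W(g^\circ)$ at $g^\circ$. At $\hat g$ it is at least $(1-\epsilon')W(\hat g)-(1+\epsilon')W(g^\circ)$. Comparing these bounds proves the claim. ∎

### D Proof of Theorem 1

We always have $\mathrm{ISE}(\hat h)\le(M+\max_i|Y_i^0|)^2$, and $R_n(m)\ge c/n$. By Cauchy–Schwarz, an event of probability $\mathcal O(n^{-10})$ contributes $\mathcal O(n^{-3})$ to the oracle ratio. We may thus assume (12), the conclusion of Proposition 2, and $\max_i|Y_i^0|\le C\sqrt L$. Put $Z_h=\bar m_h-u_h$, and note that $\xi_h\le n^{-2}$.

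*The case $\Delta<1$.* Write $g_h=g_{h,\epsilon h}$. We show that $g_h$ is close to $\hat m_h$, simultaneously for all $h$.

There is $s>1$ with $\int f^1/(f^0)^s<\infty$. By (6), Markov's inequality and $nh\ge n^\delta$,

$$F_1\{x:np_h(x)<L^5\}\le CL^{5s}(nh)^{-s}\le n^{-c}/(nh).\tag{13}$$

Fix $x$ with $\mu=np_h(x)\ge L^5$. Split the sums of Appendix A as $U=U_1+U_2$ and $D=D_1+D_2$, over the first $n-N$ and the last $N$ observations. As $\epsilon\mu\ge L^2$, Bernstein's inequality gives, with probability at least $1-n^{-20}$,

$$D_1\ge\mu/2,\qquad D_2\le C\epsilon\mu,\qquad U_1^2\le C\mu L,\qquad U_2^2\le C\epsilon\mu L .$$

Then the clipping is inactive, $Z_h(x)=U_1/D_1$, and $\hat m_h(x)-\bar m_h(x)=\{U_2-D_2Z_h(x)\}/D$. Thus

$$Z_h(x)^2\le CLv_h(x),\qquad \{\hat m_h(x)-\bar m_h(x)\}^2\le C\epsilon Lv_h(x).\tag{14}$$

Consider the set of $x$ with $np_h(x)\ge L^5$ at which (14) fails. By Fubini's theorem, Markov's inequality and a union bound, we may assume that, for every $h$, this set has $F_1$-measure at most $n^{-2}$ and does not contain $\ell=\epsilon h$. With (13), it follows that

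$$\|Z_h\|^2\le CL/(nh),\qquad \|\hat m_h-\bar m_h\|^2\le C\epsilon L/(nh).$$

Outside the exceptional set, $Z_h^2\le CL^5v_h$, because $|Z_h|\le3M$. Also, $\int_0^\ell v_h\,dF_1\le C\ell^{1-\Delta}/(nh)\le n^{-c}/(nh)$. Using (3) and the last bound in (6),

$$\|g_h-\bar m_h\|^2\le3\Gamma(h,\ell)+3\int_0^\ell\{Z_h(x)^2+Z_h(\ell)^2\}\,dF_1(x)\le C\epsilon\Big\{B(h)+\frac1{nh}\Big\}.$$

Insert this into $B(h)\le3\|g_h-m\|^2+3\|g_h-\bar m_h\|^2+3\|Z_h\|^2$. As $\epsilon\to0$, we get $B(h)\le C\{\|g_h-m\|^2+L/(nh)\}$. Therefore

$$\|\hat m_h-g_h\|^2\le C\epsilon\Big\{\|g_h-m\|^2+\frac L{nh}\Big\}\le\frac CL\,W(g_h).$$

The triangle inequality and Proposition 2 now give

$$\mathrm{ISE}(\hat h)\le(1+CL^{-1/2})\min_{h\in\mathcal H_n}\Big\{\mathrm{ISE}(h)+\frac1{Lnh}\Big\}.$$

Evaluate the right side at the minimizer of the MISE and take expectations. Since $\mathrm{MISE}(h)\ge c/(nh)$, the first bound follows.

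*The case $\Delta\ge1$.* Let $h$ minimize the MISE and write $R=R_n(m)$. Step 5 and (12) give $\|\hat m_{\hat h}-\hat g\|^2\le C\{\|\hat m_h-\hat g\|^2+n^{-2}\}$. By Proposition 2, for every $\ell$ allowed in Step 2,

$$\mathrm{ISE}(\hat h)\le C\big\{\mathrm{ISE}(h)+\|g_{h,\ell}-m\|^2+L\ell^{-\Delta}/n\big\}.$$

Decompose

$$g_{h,\ell}(x)-m(x)=Z_h(x\vee\ell)+\{u_h(x\vee\ell)-u_h(x)\}+\{u_h(x)-m(x)\}.$$

Clipping cannot increase the distance to $u_h$. So (7), applied to the first $n-N$ observations, and (6) give $\mathbb EZ_h(x\vee\ell)^2\le Cv_h(x)$. By Lemma 1,

$$\mathbb E[\mathrm{ISE}(\hat h)]\le C\big\{R+\Gamma(h,\ell)+L\ell^{-\Delta}/n\big\}.\tag{15}$$

We always have $\Gamma(h,\ell)\le C\ell^b$. If $h\le\ell\le\sqrt h$, then (3) also gives $\Gamma(h,\ell)\le C(\ell/h)^4R$.

For $\Delta=1$, choose $\ell\in[h,2h)$. By (1), every term in (15) is then $\mathcal O(R)$.

For $\Delta>1$, put

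$$S=1\vee(nh^a)^{-1/(a-1)},\qquad \zeta=\frac{(b-4)_+}{4a+b-4}.$$

By (1), $V(h)\asymp h^{-\Delta}S^{1-\Delta}/n$. When $S>1$, this last expression equals $(S/n)^{b/a}$.

If $S\le L^\zeta$, let $t=(LS^{\Delta-1})^{1/(4+\Delta)}$ and choose $\ell\in[th,2th)$. Then $\ell\le\sqrt h$ and $L\ell^{-\Delta}/n\asymp t^4V(h)$. So (15) is at most $Ct^4R$, and

$$t^4\le L^{4\{1+\zeta(\Delta-1)\}/(4+\Delta)}=L^\rho .$$

If $S>L^\zeta$, choose $\ell\asymp(L/n)^{1/a}$. The last two terms of (15) are then at most $C(L/n)^{b/a}\le CL^{(1-\zeta)b/a}\,V(h)$. For $b>4$, this exponent equals $\rho$. For $b\le4$, it equals $b/(b+\Delta)\le\rho$. ∎

### E Proofs of Theorems 2 and 3

*A bias bound.* Let $d(x)=\min(x,1-x)$. By (6), $\int(y-x)^2k_h(x-y)f^0(y)\,dy\le Ch^2p_h(x)$. We also have

$$\Big|\int(y-x)k_h(x-y)f^0(y)\,dy\Big|\le Ch^2p_h(x)/d(x).$$

To see this on $|y-x|\le d(x)/2$, use the symmetry of $k_h$ and $|f^0(y)-f^0(x)|\le Cf^0(x)|y-x|/d(x)$. Elsewhere, use $|y-x|\le2(y-x)^2/d(x)$. Taylor's formula then gives, for $m\in C^2[0,1]$,

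$$|u_h(x)-m(x)|\le Ch^2\{|m'(x)|/d(x)+\sup|m''|\}.\tag{16}$$

Fix a nonzero $C^\infty$ function $\psi$ supported in $[1,2]$, with $0\le\psi\le1$. Let $\psi_\ell=\psi(\cdot/\ell)$ and $h\le\ell\le1/8$. For $m=\psi_\ell$ and $x\le4\ell$, the right side of (16) is at most $C(h/\ell)^2$. For $x>4\ell$, (6) gives $|u_h(x)|\le Ce^{-x^2/(16h^2)}\le C(h/x)^{b+2}$. Integrating,

$$B_{\psi_\ell}(h)\le C(h/\ell)^4\ell^b .\tag{17}$$

*The two-point argument.* Let $m_0$ and $m_1=m_0+z\psi_\ell$ belong to $\mathcal M$, where $0<z\le M$ and $nz^2\ell^a=c_0L$. Their squared distance is

$$\Lambda:=\|m_1-m_0\|^2\asymp z^2\ell^b=c_0L\ell^{-\Delta}/n .$$

Suppose that, for some $\nu>0$ not depending on $c_0$ and all large $n$,

$$R_n(m_0)\le n^{-2\nu}\Lambda,\qquad R_n(m_1)\le CL^{-\rho}\Lambda .\tag{18}$$

Let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of all the data. The target sample has the same law under both, so

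$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\Big(\int e^{z^2\psi_\ell^2/\sigma^2}f^0\Big)^n\le\exp(C_5nz^2\ell^a)=n^{\nu}$$

for the choice $c_0=\nu/C_5$.

If $r_n(\check m,m_0)\le L$, Markov's inequality gives $\mathbb P_0(\|\check m-m_0\|^2\ge\Lambda/4)\le4Ln^{-2\nu}$. By Cauchy–Schwarz, the same event has $\mathbb P_1$-probability at most $(4Ln^{-\nu})^{1/2}\le1/2$. Hence $\mathbb E_1\|\check m-m_1\|^2\ge\Lambda/8$. Since $\rho<1$, we conclude in either case that

$$\max\{r_n(\check m,m_0),\,r_n(\check m,m_1)\}\ge cL^\rho .\tag{19}$$

*Proof of Theorem 2 for $b\le4$.* Fix $\delta<\alpha<\beta<1/a$ and let $\ell=n^{-\beta}$, so that $z\to0$. Take any fixed $m_0$ such that, for large $n$,

$$\sup|m_0|<M,\qquad B_{m_0}(h)\le h^{-\Delta}/n\quad\text{for all }h\le n^{-\alpha}.\tag{20}$$

The function $m_0=0$ qualifies. A grid point in $[n^{-\alpha}/2,n^{-\alpha}]$ gives $R_n(m_0)\le Cn^{\alpha\Delta-1}$. The first part of (18) therefore holds with $\nu=(\beta-\alpha)\Delta/3$.

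For the second part, take a grid point $h\asymp\ell L^{-1/(4+\Delta)}$. By Lemma 1, (17) and (20),

$$R_n(m_1)\le C\{(h/\ell)^4\Lambda+h^{-\Delta}/n\}\le CL^{-4/(4+\Delta)}\Lambda .$$

Thus (19) holds, with $c$ independent of $m_0$.

For the statement on smooth functions, take $m_0=0$ and $\beta<1/(2s+a)$. Then $z\ell^{-s}\to0$, so the first $s$ derivatives of $m_1$ tend to zero uniformly.

*Proof of Theorem 2 for $b>4$.* Take $m_0=0$ and $z=M$. Then $\ell\asymp(L/n)^{1/a}$ and $\Lambda\asymp\ell^b\ge cn^{\Delta/a-1}$. As $R_n(0)\le Cn^{\delta\Delta-1}$, the first part of (18) holds with $\nu=(1/a-\delta)\Delta/3$.

By (A3), there is a grid point $h\asymp\ell L^{-\rho/4}$. It satisfies $nh\asymp L^{1-\rho/4}\ell^{1-a}$, so (1) and (4) give

$$V(h)\le C\ell^bL^{-(1-\rho/4)b/(a-1)}=C\ell^bL^{-\rho}.$$

By (17), $B_{m_1}(h)$ obeys the same bound. This proves (18), and hence (19). ∎

*Proof of Theorem 3.* Since $b<4$, we have $4+\Delta>a$. We can therefore fix $\alpha,\beta$ with $\max\{\delta,1/(4+\Delta)\}<\alpha<\beta<1/a$.

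Let $m_0\in C^2[0,1]$ be constant near each endpoint, with $\sup|m_0|<M$. Such functions are dense in the complete metric space $\mathcal C=\mathcal M\cap C[0,1]$. By (16), $B_{m_0}(h)=\mathcal O(h^4)$, so (20) holds for large $n$. Hence (19) holds for all large $n$, with one constant $c$ for all such $m_0$, and $m_1\to m_0$ uniformly.

For fixed $n$, the map $m\mapsto R_n(m)$ is continuous and positive on $\mathcal C$. The map $m\mapsto\mathbb E\|\check m_n-m\|^2$ is lower semicontinuous, by Fatou's lemma applied to the likelihoods. The sets

$$\mathcal C_j=\{m\in\mathcal C:\ r_n(\check m_n,m)\le(c/2)(\log n)^\rho\ \text{ for all }n\ge j\}$$

are therefore closed. Every nonempty open set contains some $m_0$ as above, together with its perturbations $m_1$ for all large $n$. By (19), each $\mathcal C_j$ has empty interior. By Baire's theorem, the complement of $\bigcup_j\mathcal C_j$ is a dense $G_\delta$, and on it the upper limit is at least $c/2$. ∎
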